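# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF THE LEAST WEIGHTED SQUARES ESTIMATOR OF LOCATION

Claude

*Autonomous unpublished manuscript*

Consider the location model with a symmetric, strictly unimodal, differentiable error density of finite variance, and a bounded nonincreasing weight function with positive integral that vanishes near 1. Mašíček showed that every sequence of roots of the least weighted squares normal equation is then $\sqrt n$-consistent, and asymptotically normal if the weight function is a step function. We derive both statements from one relation that can be solved for the root. The probabilistic tools are Doob's inequality, the law of large numbers and the central limit theorem for i.i.d. variables. No asymptotic linearity theorem is used, and the restriction to step functions is not needed.

*Keywords:* least weighted squares, least trimmed squares, location model, $\sqrt n$-consistency, asymptotic normality

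*AMS Subject Classification:* 62F35, 62F12

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=\beta_0+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

with an unknown $\beta_0\in\mathbb R$ and i.i.d. continuously distributed errors $Z_i$. Write $r_{|1|}(\beta)\le\dots\le r_{|n|}(\beta)$ for the ordered values of $|Y_i-\beta|$. Given a nonincreasing *weight function* $w:[0,1]\to[0,\infty)$ with $w(0)>w(1)=0$, the *least weighted squares* (LWS) estimator minimizes

$$\sum_{h=1}^n w\Big(\frac{h-1}{n}\Big)\,r_{|h|}^2(\beta). \tag{1.2}$$

It is due to Víšek [13]. An indicator weight gives Rousseeuw's *least trimmed squares* (LTS), see [10].

The main theorem of Mašíček [8, Theorem 1] describes the limit behaviour of all roots of the normal equation belonging to (1.2). Its proof has three stages. Consistency comes from a uniform approximation of the equation by its population version. Next, for step weights, a uniform asymptotic linearity result is applied. This result rests on the weak convergence of several processes, and for its proof [8] refers to the separate preprint [7]. Finally, the leading term still contains ranks, so it is treated by a conditional central limit theorem and a limit theorem for the conditional variance.

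Other work concerns the LTS estimator of location (Butler [2], Rousseeuw and Leroy [10], and Bednarski and Clarke [1], who use compact differentiability) and rank-weighted estimators in regression (Hössjer [5], Čížek [4]). In view of the latter papers, we claim no priority for the normality of the minimizer under general weights. Zuo [14] proposes a concise empirical process argument for the LTS minimizer. It does not treat other roots or weights, and its variance formula lacks the density term in (4.2) below, so it does not yield the theorem of [8]. Our account of [1, 2, 4, 5, 7] relies on abstracts and on the descriptions in [8, 14].

The proof given here rests on one observation. The expected sum of residuals over a window with centre $\beta_0+t$ and radius $u$ is $-t$ times a positive continuous function of $(t,u)$. Keeping the *random* radii inside this factor, we can solve the normal equation for $t$ by division. A bound on the quotient gives $\sqrt n$-consistency, and its limit is a normalized i.i.d. sum. Thus the population equation, the linearity theorem and the conditional limit theorems all drop out. The only estimate needed for the empirical process is proved in a few lines in the Appendix.

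Several ingredients are borrowed. From [8] we take the view of LWS as a mixture of LTS equations, the bound on a root as a weighted mean, and the sign argument in Lemma 2. Cator and Lopuhaä [3] treat the trimming radius as an extra argument of the estimating equation of the minimum covariance determinant estimator. That symmetry makes an estimated scale harmless is familiar from M-estimation [6]. The martingale in the Appendix is classical, see [12].

Section 2 removes the ranks from the normal equation. Section 3 states the theorem and Section 4 proves it.

## 2. NORMAL EQUATION

Let $\pi(i,\beta)$ be the rank of $|Y_i-\beta|$, with ties broken in any way. The *normal equation* is

$$\mathrm{NR}_n(\beta):=\sum_{i=1}^n w\Big(\frac{\pi(i,\beta)-1}{n}\Big)(\beta-Y_i)=0. \tag{2.1}$$

The LWS estimator is one of its roots. Indeed, (1.2) is the minimum of the quadratics obtained by assigning the weights to the observations in all possible orders. A minimizer of (1.2) therefore also minimizes the quadratic given by its own ranks.

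Rescaling $w$ does not change the roots, so we take $w(0)=1$. Let $F_n$ be the right-continuous empirical distribution function of $Z_1,\dots,Z_n$. For a right-continuous function $H$ of bounded variation, $t\in\mathbb R$ and $u\ge0$, put

$$L(H;t,u):=\int_{(t-u,\,t+u]}(z-t)\,\mathrm dH(z)=u\,[H(t+u)+H(t-u)]-\int_{t-u}^{t+u}H(z)\,\mathrm dz. \tag{2.2}$$

The second form follows by integration by parts. Note that $L$ is linear in $H$.

Fix a root $\beta_0+t_n$ of (2.1). We slice the weight function at each height $s\in(0,1)$ and set

$$\alpha(s):=\sup\{a: w(a)>s\},\qquad h_n(s):=\#\Big\{1\le h\le n: w\Big(\frac{h-1}n\Big)>s\Big\},$$

$$u_n(s):=r_{|h_n(s)|}(\beta_0+t_n).$$

**Lemma 1.** Almost surely,

$$\big|F_n(t_n+u_n(s))-F_n(t_n-u_n(s))-\alpha(s)\big|\le\frac3n\qquad\text{for all } s\in(0,1), \tag{2.3}$$

$$\Big|\int_0^1L(F_n;t_n,u_n(s))\,\mathrm ds\Big|\le\frac2n\,\sup_s u_n(s). \tag{2.4}$$

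*Proof of Lemma 1.* Let $A(s)$ be the set of indices whose weight in (2.1) exceeds $s$. These are the indices of rank at most $h_n(s)$. Hence $A(s)$ can differ from $\{i: t_n-u_n(s)<Z_i\le t_n+u_n(s)\}$ only in indices with $|Z_i-t_n|=u_n(s)$. There are at most two of these, since the $Z_i$ are almost surely distinct. As $n\alpha(s)\le h_n(s)\le n\alpha(s)+1$, we get (2.3).

The weight of the $i$th observation equals $\int_0^1I\{i\in A(s)\}\,\mathrm ds$. So (2.1) reads

$$\int_0^1\sum_{i\in A(s)}(Z_i-t_n)\,\mathrm ds=0 .$$

The sum differs from $nL(F_n;t_n,u_n(s))$ by at most $2u_n(s)$, which gives (2.4). □

## 3. ASYMPTOTIC PROPERTIES OF THE ROOTS

We work under the assumptions of [8].

**A1:** The function $w$ is bounded and nonincreasing, vanishes on $(\overline\alpha,1]$ for some $\overline\alpha\in(0,1)$, and $c:=\int_0^1w(a)\,\mathrm da>0$.

**A2:** The errors are i.i.d. with finite variance, distribution function $F$ and density $f$. The density is bounded, positive, even, differentiable at every point, and strictly decreasing on $(0,\infty)$.

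In [8] the weight function is also required to be positive near zero and differentiable almost everywhere. Both properties follow from **A1**. Let $F_{|Z|}$ be the distribution function of $|Z_1|$, and put

$$\psi(x):=x\,w\big(F_{|Z|}(|x|)\big),\qquad R:=-\int\psi(x)f'(x)\,\mathrm dx .$$

**Theorem 1.** Assume **A1** and **A2** in the model (1.1), and let $\hat\beta_n^*$ be any random variables with $\mathrm{NR}_n(\hat\beta_n^*)=0$. Then $\sqrt n(\hat\beta_n^*-\beta_0)=\mathcal O_p(1)$. Moreover, $0<R<\infty$ and

$$\sqrt n\,(\hat\beta_n^*-\beta_0)=\frac1{R\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_p(1). \tag{3.1}$$

In particular, $\sqrt n(\hat\beta_n^*-\beta_0)\to_D N(0,V_\infty^2)$ with

$$V_\infty^2=\frac{\int x^2w^2\big(F_{|Z|}(|x|)\big)f(x)\,\mathrm dx}{\Big(\int x\,w\big(F_{|Z|}(|x|)\big)f'(x)\,\mathrm dx\Big)^2}. \tag{3.2}$$

This contains Theorem 1 of [8], where normality is asserted for weights $w(a)=\sum_{j=1}^J\lambda_jI\{a\le\alpha_j\}$. It also covers the truncations $\min\{w_1,K\}$ and $\min\{w_3,K\}$, $K>0$, of the most B-robust and most V-robust weights of [8, Section 5]. The functions $w_1$ and $w_3$ themselves are unbounded and remain outside **A1**.

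## 4. PROOFS

Assumptions **A1** and **A2** are in force from now on. We begin with the factorization announced in the Introduction.

**Lemma 2.** There is a continuous function $D\ge0$ on $\mathbb R\times[0,\infty)$, positive for $u>0$, such that

$$L(F;t,u)=-t\,D(t,u), \tag{4.1}$$

$$D(0,u)=F_{|Z|}(u)-2uf(u)=-\int_{-u}^uxf'(x)\,\mathrm dx. \tag{4.2}$$

*Proof of Lemma 2.* Since $f$ is even,

$$L(F;t,u)=\int_0^uy\,[f(y+t)-f(y-t)]\,\mathrm dy. \tag{4.3}$$

This vanishes at $t=0$ for every $u$. By (2.2), the derivative of $-L(F;t,u)$ in $t$ is the continuous function

$$g(t,u):=F(t+u)-F(t-u)-u\,[f(t+u)+f(t-u)].$$

So $D(t,u):=\int_0^1g(\theta t,u)\,\mathrm d\theta$ is continuous and satisfies (4.1) and the first equality in (4.2). Clearly $D(t,0)=0$.

Let $u>0$. For $t\neq0$ the integrand in (4.3) has the sign of $-t$, because $f(x)$ strictly decreases in $|x|$. Hence $D(t,u)>0$. Also $D(0,u)=\int_{-u}^u[f(x)-f(u)]\,\mathrm dx>0$.

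Finally, $f'$ is integrable because $f$ is bounded and monotone on each half-line. A function that is differentiable at every point of a compact interval and has an integrable derivative obeys the fundamental theorem of calculus [11, Theorem 7.21]. Applied to $xf(x)$, this gives the second equality in (4.2). □

Write $G_n:=\sqrt n(F_n-F)$, let $\|\cdot\|$ be the supremum norm, and put

$$\omega_n(x,\delta):=\sup_{|y-x|\le\delta}|G_n(y)-G_n(x)| .$$

Lemma A1 in the Appendix gives a constant $C$ such that, for all $n$, all $x$ and $0<\delta\le1/(4f(0))$,

$$\mathsf E\|G_n\|\le C,\qquad \mathsf E\,\omega_n(x,\delta)\le C\sqrt\delta. \tag{4.4}$$

*Proof of Theorem 1 – $\sqrt n$-consistency.* Let $t_n:=\hat\beta_n^*-\beta_0$. By (2.3) and (4.4), for all $s$,

$$\big|F(t_n+u_n(s))-F(t_n-u_n(s))-\alpha(s)\big|\le\eta_n:=\frac{2\|G_n\|}{\sqrt n}+\frac3n=\mathcal O_p(n^{-1/2}). \tag{4.5}$$

We first confine the centre and the radii to a compact set. By (2.1), $t_n$ is a weighted mean of the $Z_i$. The weights are at most 1 and, by monotonicity of $w$, their sum is at least $nc$. Thus $|t_n|\le(nc)^{-1}\sum_i|Z_i|$.

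Since $\int_0^1\alpha(s)\,\mathrm ds=c$, we may fix $s_0\in(0,1)$ with $\alpha(s_0)>0$. Put $\eta:=\frac12\min\{\alpha(s_0),1-\overline\alpha\}$ and $K:=(\mathsf E|Z_1|+1)/c$. By the law of large numbers and (4.5), the events

$$B_n:=\{|t_n|\le K,\ \eta_n\le\eta\}$$

have probability tending to one. Choose $b$ with $F_{|Z|}(b)>\overline\alpha+\eta$. On $B_n$ the window in (4.5) has $F$-mass at most $\overline\alpha+\eta$, so it cannot contain $[-b,b]$. For $s\le s_0$ its mass is at least $\eta$. Therefore, on $B_n$,

$$u_n(s)\le M:=K+b\quad\text{for all }s,\qquad u_n(s)\ge m:=\frac{\eta}{2f(0)}\quad\text{for }s\le s_0. \tag{4.6}$$

Now insert $F_n=F+n^{-1/2}G_n$ into (2.4) and use (4.1). On $B_n$ this gives the basic relation

$$\big|\sqrt n\,t_n\,R_n-S_n\big|\le\frac{2M}{\sqrt n}, \tag{4.7}$$

where

$$R_n:=\int_0^1D(t_n,u_n(s))\,\mathrm ds,\qquad S_n:=\int_0^1L(G_n;t_n,u_n(s))\,\mathrm ds .$$

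By (4.6), Lemma 2 and (2.2), we have on $B_n$

$$R_n\ge d:=s_0\min_{[-K,K]\times[m,M]}D>0,\qquad |S_n|\le4M\|G_n\| .$$

Dividing (4.7) by $R_n$ shows that $\sqrt n\,t_n=\mathcal O_p(1)$. □

*Proof of Theorem 1 – asymptotic normality.* It remains to pass to the limit in (4.7). Define $u(s)\in[0,b]$ by $F_{|Z|}(u(s))=\alpha(s)$. The derivative of $F_{|Z|}$ is at least $2f(M)$ on $[0,M]$. So (4.5) gives, on $B_n$,

$$2f(M)\,|u_n(s)-u(s)|\le\big|F_{|Z|}(u_n(s))-\alpha(s)\big|\le\eta_n+2f(0)|t_n| .$$

The right-hand side is $\mathcal O_p(n^{-1/2})$. Hence, with probability tending to one,

$$|t_n|+\sup_s|u_n(s)-u(s)|\le\delta_n:=n^{-1/4}. \tag{4.8}$$

We compare $R_n$ and $S_n$ with

$$R^0:=\int_0^1D(0,u(s))\,\mathrm ds,\qquad S_n^0:=\int_0^1L(G_n;0,u(s))\,\mathrm ds .$$

As $D$ is uniformly continuous on compact sets, $R_n\to_PR^0$. In particular $d\le R^0<\infty$.

Next use the second form of (2.2), on the event (4.8). Replacing the factor $u_n(s)$ by $u(s)$ costs at most $2\delta_n\|G_n\|$, and so does moving the limits of the integral to $\pm u(s)$. The two arguments of $G_n$ move by at most $\delta_n$. Therefore

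$$|S_n-S_n^0|\le4\delta_n\|G_n\|+b\int_0^1\big[\omega_n(u(s),\delta_n)+\omega_n(-u(s),\delta_n)\big]\,\mathrm ds .$$

The points $u(s)$ are not random. By (4.4) and Fubini's theorem, the right-hand side has expectation at most $4C\delta_n+2bC\sqrt{\delta_n}$ for large $n$. So $S_n=S_n^0+o_p(1)$, and (4.7) becomes

$$\sqrt n\,t_n=S_n^0/R^0+o_p(1). \tag{4.9}$$

We now identify $R^0$ and $S_n^0$. For fixed $s$ and $x\ne\pm u(s)$, the conditions $-u(s)<x\le u(s)$ and $w(F_{|Z|}(|x|))>s$ are equivalent. By Fubini's theorem,

$$\int_0^1x\,I\{-u(s)<x\le u(s)\}\,\mathrm ds=\psi(x)\qquad\text{for almost every }x. \tag{4.10}$$

Integrating (4.10) against $-f'(x)\,\mathrm dx$ and using (4.2), we obtain $R^0=R$. Almost surely (4.10) holds at every $Z_i$, and $L(F;0,u)=0$, so $S_n^0=n^{-1/2}\sum_i\psi(Z_i)$. Thus (4.9) is (3.1).

The function $\psi$ is bounded and odd, so the $\psi(Z_i)$ are i.i.d., bounded and centred. The central limit theorem gives the normal limit with variance $\mathsf E\psi^2(Z_1)/R^2$, which is (3.2). □

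## APPENDIX

The following standard bounds imply (4.4) by the Cauchy–Schwarz inequality. Their proof uses Doob's inequality: a right-continuous square integrable martingale $N$ on $[x_0,x_1]$ satisfies $\mathsf E\sup_xN(x)^2\le4\,\mathsf EN(x_1)^2$ (see [9, Chapter II, Theorem 1.7]).

**Lemma A1.** Under **A2**, for all $n$, all $x\in\mathbb R$ and $0<\delta\le1/(4f(0))$,

$$\mathsf E\|G_n\|^2\le8,\qquad\mathsf E\,\omega_n(x,\delta)^2\le64f(0)\,\delta .$$

*Proof of Lemma A1.* Let $-\infty\le x_0<x_1\le\infty$ and $p(y):=F(y)-F(x_0)$, and suppose that $p:=p(x_1)\le\frac12$. Let $x_0\le y\le y'\le x_1$. Given $Z_i\notin(x_0,y]$, the probability that $Z_i\notin(x_0,y']$ is $(1-p(y'))/(1-p(y))$. By independence, it follows that

$$N(y):=\frac1{\sqrt n}\sum_{i=1}^n\Big(1-\frac{I\{Z_i\notin(x_0,y]\}}{1-p(y)}\Big)=\frac{G_n(y)-G_n(x_0)}{1-p(y)}$$

is a martingale in the filtration generated by these indicators. It is right-continuous and $\mathsf EN(x_1)^2=p/(1-p)$. Doob's inequality gives

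$$\mathsf E\sup_{x_0\le y\le x_1}|G_n(y)-G_n(x_0)|^2\le\frac{4p}{1-p}\le8p. \tag{A.1}$$

For the first claim, apply (A.1) to $[-\infty,0]$, where $p=\frac12$ and $G_n(-\infty)=0$. This gives $\mathsf E\sup_{y\le0}G_n(y)^2\le4$. By symmetry of the errors, the supremum over $y\ge0$ has the same distribution.

For the second claim, apply (A.1) to $[x-\delta,x+\delta]$. Here $p\le2f(0)\delta\le\frac12$, and $\omega_n(x,\delta)^2$ is at most four times the supremum in (A.1). □

## REFERENCES

[1] T. Bednarski and B. R. Clarke: Trimmed likelihood estimation of location and scale of the normal distribution. Austral. J. Statist. *35* (1993), 141–153.

[2] R. W. Butler: Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule. Ann. Statist. *10* (1982), 197–204.

[3] E. A. Cator and H. P. Lopuhaä: Central limit theorem and influence function for the MCD estimators at general multivariate distributions. Bernoulli *18* (2012), 520–551.

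[4] P. Čížek: Semiparametrically weighted robust estimation of regression models. Comput. Statist. Data Anal. *55* (2011), 774–788.

[5] O. Hössjer: Rank-based estimates in the linear model with high breakdown point. J. Amer. Statist. Assoc. *89* (1994), 149–158.

[6] J. Jurečková and P. K. Sen: Robust Statistical Procedures. Wiley, New York 1996.

[7] L. Mašíček: Konzistence odhadu LWS pro parametr polohy. KPMS Preprint *25*, Charles University, Prague 2002.

[8] L. Mašíček: Optimality of the least weighted squares estimator. Kybernetika *40* (2004), 715–734.

[9] D. Revuz and M. Yor: Continuous Martingales and Brownian Motion. Third edition. Springer, Berlin 1999.

[10] P. J. Rousseeuw and A. M. Leroy: Robust Regression and Outlier Detection. Wiley, New York 1987.

[11] W. Rudin: Real and Complex Analysis. Third edition. McGraw-Hill, New York 1987.

[12] G. R. Shorack and J. A. Wellner: Empirical Processes with Applications to Statistics. Wiley, New York 1986.

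[13] J. Á. Víšek: Regression with high breakdown point. In: ROBUST'2000 (J. Antoch and G. Dohnal, eds.), Union of the Czech Mathematicians and Physicists 2001, pp. 324–356.

[14] Y. Zuo: Asymptotics for the least trimmed squares estimator. arXiv:2210.06460, version dated October 31, 2023.
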